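\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{Analysis of Optimally Scheduled Message Passing Algorithms for Approximate Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best data-dependent order in which a message passing algorithm can update its nodes. The setting is a matched student--teacher model with a spiked Gaussian coupling matrix, any bounded prior and any likelihood. Each evaluation of a local field costs one unit. We prove that the minimal cost of reaching a given estimation error is asymptotically the value of a linear program, in which a single node decides when to inspect a Brownian motion. The lower bound holds for all adaptive algorithms, and a scheduled message passing algorithm attains it. We solve the program in the final phase of convergence and near an algorithmic threshold. Near such a threshold, each node should be updated at a rate proportional to its posterior variance $v$. This requires a fraction $(\E v)^2/(2\E v^2)$ of the work of parallel updates, and no algorithm requires less.
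\end{abstract}

\section{Introduction}

Approximate message passing (AMP) solves the TAP equations of a probabilistic model by iteration. In large random systems its progress is given exactly by state evolution \cite{Bolthausen,BM}. For parallel updates there is also an optimality theory: after any fixed number of matrix--vector products, Bayes AMP has the smallest error among first order methods \cite{CMW,MW}.

When nodes are updated one after another, their order becomes part of the design. \c{C}akmak, Lu and Opper \cite{CLO} analysed a random order. They found that the rate of convergence vanishes on the de Almeida--Thouless (AT) line, whatever fraction of the nodes is updated per step. This leaves open which schedule is best and how much it can gain. Experiments favour schedules that look at the data \cite{Elidan,Casado}, but we know of no exact answer for such schedules in a dense model. This paper gives one, in two parts:

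\begin{enumerate}
\item We find the minimal number of node updates needed to reach a given error (Theorem~\ref{t1}). The competing algorithms may choose both the node and the vector that enters its local field as arbitrary functions of everything they have seen. Their memory and computing time are unrestricted. The answer is a control problem for one node, and its solution supplies the schedule.

\item We solve this problem in the two regimes where many updates are needed: the approach to the fixed point (Theorem~\ref{t2}) and the passage through a bottleneck (Theorem~\ref{t3}). The AT criterion involves only the second moment of the posterior variances, but the optimal rate depends on their whole distribution. The singularity on the AT line persists for every algorithm. Its amplitude is set by the first moment.
\end{enumerate}

Earlier exact analyses of sequential or stochastic dynamics treat a given, data-independent order \cite{CO,CLO,FW}. Sequential AMP was proposed in \cite{Manoel}, and a gain of about two from serial updates is well known in decoding \cite{Sharon}. The closest optimality results are those of \cite{CMW,MW}, which concern parallel first order methods with Lipschitz nonlinearities. Lower bounds for unrestricted adaptive algorithms are given in \cite{SER,KW}. They count matrix--vector products or rounds of measurements, and are sharp at best up to constant factors.

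We borrow several ideas. Queries are orthogonalized as in \cite{SER,KW}, and weak side information is used to decorrelate the posterior as in \cite{pin}. Adaptive measurements are embedded in Brownian motion in \cite{tensor}. Stochastic control has been used to optimize the nonlinearities of AMP \cite{EMS}. Our single node problem resembles Whittle's relaxation of a restless bandit \cite{Whittle}, and its solution is a relative of the square root rule for broadcast cycles \cite{AW}. The main new step is to show that one node can simulate an arbitrary algorithm, inspecting its own data no more often than the algorithm queries it.

Section~\ref{s2} defines the model and the cost, and Section~\ref{s3} the algorithm. The theorems are stated in Section~\ref{s4} and used to compare schedules in Section~\ref{s5}. Section~\ref{s6} discusses their scope. All proofs are in the appendices.

\section{Spiked latent variable models}\label{s2}

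Let $(\theta_i,y_i)_{i\le N}$ be independent copies of a pair $(\theta,y)$ with $|\theta|\le1$ and $y\in\mathbb R$. The prior and the likelihood are otherwise arbitrary. We assume that $\E[\theta|y]$ is not identically zero and that $\theta$ is not a function of $y$. The symmetric coupling matrix $J$ has zero diagonal and entries
\begin{equation}
J_{ij}=\frac{\lambda}{N}\theta_i\theta_j+W_{ij}\qquad(i<j),
\end{equation}
where $\lambda>0$ and the $W_{ij}\sim\mathcal N(0,1/N)$ are independent of each other and of $(\boldsymbol\theta,\boldsymbol y)$. Examples are the planted Sherrington--Kirkpatrick model with side information and the hidden submatrix problem.

A \emph{query} is a pair $(i,x)$ with $x\in\mathbb R^N$. Its answer is the local field $(Jx)_i$. Thus $N$ queries cost as much as one matrix--vector product. An \emph{algorithm} knows the model, sees $\boldsymbol y$ and a random seed, makes queries that depend measurably on all it has seen, and outputs $\hat{\boldsymbol\theta}$. A sequence of algorithms \emph{reaches overlap $q$} if, for every $\epsilon>0$,
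\begin{equation}
\Pr\left(N^{-1}\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\le\E\theta^2-q+\epsilon\right)\to1\qquad(N\to\infty).
\end{equation}
Let $t_{\rm opt}(q)$ be the infimum of the $t$ for which this is possible with at most $tN$ queries.

The results are expressed through the scalar observation process
\begin{equation}
X(u)=\lambda^2u\,\theta+\lambda B(u),\qquad u\ge0,
\end{equation}
where $B$ is a Brownian motion independent of $(\theta,y)$. We call $u$ the \emph{level}. Put
\begin{equation}
m_u(x,y)=\frac{\partial}{\partial x}\ln\E\left[e^{x\theta-\lambda^2u\theta^2/2}\,\middle|\,y\right].
\end{equation}
The posterior mean and variance of $\theta$ at level $u$ are $M(u)=m_u(X(u),y)$ and $v(u)=\partial_xm_u(X(u),y)$. Write $a(u)=\lambda^2v(u)^2$, a continuous process with values in $[0,\lambda^2]$.

Let $\mathcal H_u$ be generated by $y$, the path $X|_{[0,u]}$ and private randomness independent of $(\theta,y,B)$. By It\^o's formula, $M(u)=\E[\theta|\mathcal H_u]$ is a continuous martingale with quadratic variation $\int_0^ua$. Hence $\psi(u)=\E M(u)^2$ has derivative $\E a(u)\in(0,\lambda^2]$.

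The overlap of parallel Bayes AMP follows $q_{n+1}=\psi(q_n)$ with $q_0=0$. It converges to the smallest fixed point $q^\star>0$ of $\psi$. We set
\begin{equation}
a^\star=a(q^\star),\qquad\chi=\E v(q^\star),\qquad\rho=\E a^\star=\psi'(q^\star)\le1 .
\end{equation}
The inequality $\rho<1$ is the AT condition. It is the criterion of \cite{CLO} with the derivative of the R-transform equal to $\lambda^2$.

\section{The scheduled AMP algorithm}\label{s3}

A \emph{schedule} $S$ is a random sequence of levels $0=\sigma_0<\sigma_1<\sigma_2<\cdots$, possibly terminating, such that $\sigma_{n+1}$ is $\mathcal H_{\sigma_n}$-measurable. We put $\sigma_{n+1}=\infty$ on termination. In words, the node inspects $X$ up to level $\sigma_n$ and then fixes the level of its next inspection. Let $|S|$ be the number of finite levels with $n\ge1$. We only consider schedules with $\E|S|<\infty$.

Let $L(u)$ be the largest $\sigma_n\le u$. Because the next level is fixed in advance, $L(u)$ is a stopping time. The node's current estimate is therefore $M(L(u))=\E[\theta|\mathcal H_{L(u)}]$, and its overlap is
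\begin{equation}
q_S(u)=\E M(L(u))^2=\psi(u)-\E\int_{L(u)}^ua(w)\,dw.\label{qS}
\end{equation}

A schedule defines an algorithm as follows. Start from $m_i^{(0)}=\E[\theta_i|y_i]$ and $w_0=0$. In round $j=1,2,\dots$, let $w_j$ be the overlap of $\boldsymbol m^{(j-1)}$ predicted by state evolution. Each node runs its own copy of $S$, with its past fields in the role of $X$. It sets $p_i^{(j)}=1$ if it has an inspection due in $(w_{j-1},w_j]$, and $p_i^{(j)}=0$ otherwise. The updates are
\begin{align}
\gamma_i^{(j)}&=\lambda\,(J\boldsymbol m^{(j-1)})_i-\sum_{l=1}^{j-1}b_{jl}\,m_i^{(l-1)},\label{amp1}\\
m_i^{(j)}&=m_i^{(j-1)}+p_i^{(j)}\left[m_{w_j}(\gamma_i^{(j)},y_i)-m_i^{(j-1)}\right].\label{amp2}
\end{align}
The field \eqref{amp1} is evaluated only when $p_i^{(j)}=1$, and then costs one query. The $b_{jl}$ are deterministic Onsager coefficients. Appendix~\ref{aA} specifies them, together with a slight smoothing of the rule.

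\section{The optimal schedule}\label{s4}

An inspection at level $u$ is available only once the other nodes have reached overlap $u$. This suggests the problem
\begin{equation}
T(q)=\inf\left\{\E|S|\;:\;q_S(u)\ge u\ \text{ for all }u\in[0,q]\right\}.\label{LP}
\end{equation}
The iteration index does not appear in \eqref{LP}. Both the cost and the constraints are linear in the law of the schedule.

\begin{theorem}\label{t1}
For every $q<q^\star$,
\[
t_{\rm opt}(q)=T(q).
\]
For every $t>T(q)$, a smoothed iteration \eqref{amp1}--\eqref{amp2} reaches overlap $q$ with at most $tN$ queries, in a number of rounds independent of $N$.
\end{theorem}

The value can be computed by dynamic programming. Take a grid $0=u_0<\dots<u_n=q$ and weights $\mu_j\ge0$. Define, backwards in $j$,
\begin{equation}
V_j(x,y)=\max_{j<l\le n+1}\Big\{m_{u_j}(x,y)^2\sum_{k=j}^{l-1}\mu_k+\mathbf 1_{l\le n}\,\E\big[V_l(X(u_l),y)-1\,\big|\,X(u_j)=x,\,y\big]\Big\}.\label{bell}
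\end{equation}
The maximizing $l$ tells a node when to be updated next, with $l=n+1$ meaning never. Appendix~\ref{aA} shows that
\begin{equation}
T(q)=\sup_{\text{grids},\ \mu}\Big\{\sum_j\mu_ju_j-\E V_0(0,y)\Big\}.\label{dual}
\end{equation}

\subsection{Convergence to the fixed point and the AT criterion}

For $\nu>0$ and $a>0$, let $\ell_\nu(a)$ be the positive root of
\begin{equation}
\nu a\left[(\ell-1)e^\ell+1\right]=1 .\label{root}
\end{equation}
For $a=0$ put $\ell_\nu=\infty$, and read the integrand in \eqref{nu} as zero.

\begin{theorem}\label{t2}
If $\rho<1$, there is a unique $\nu>0$ with
\begin{equation}
\E\left[a^\star\,\frac{e^{\ell_\nu(a^\star)}-1}{\ell_\nu(a^\star)}\right]=1.\label{nu}
\end{equation}
For this $\nu$,
\begin{equation}
\lim_{\epsilon\downarrow0}\frac{T(q^\star-\epsilon)}{\ln(1/\epsilon)}=C^\star:=\E\frac1{\ell_\nu(a^\star)} .\label{rate}
\end{equation}
Moreover,
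\begin{equation}
\frac{\lambda^2\chi^2}{2(1-\rho)}\le C^\star\le\frac{\lambda^2\chi^2}{2(1-\rho)}+\frac12 .\label{sand}
\end{equation}
If $\rho=1$, the limit in \eqref{rate} is infinite.
\end{theorem}

An asymptotically optimal schedule updates a node with sensitivity $a$ each time $q^\star-u$ has shrunk by a factor $e^{\ell_\nu(a)}$, with an independent random phase. The upper bound in \eqref{sand} comes from a simpler rule, in which the update frequency is an affine function of the posterior variance.

\subsection{Critical slowing down at an algorithmic threshold}

Now fix the law of $(\theta,y)$ and a target $q$, and vary $\lambda$. Suppose that at $\lambda=\lambda_c$ we have $\psi(u)\ge u$ on $[0,q]$, with equality at exactly one point $u_c\in(0,q)$. For $\lambda>\lambda_c$, parallel AMP reaches $q$ after a finite number $n(\lambda)$ of iterations. This number diverges as $\lambda\downarrow\lambda_c$.

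\begin{theorem}\label{t3}
Let $v_c$ be the posterior variance $v(u_c)$ at $\lambda=\lambda_c$. Then
\begin{equation}
\lim_{\lambda\downarrow\lambda_c}\frac{T(q)}{n(\lambda)}=\frac{(\E v_c)^2}{2\,\E v_c^2}.
\end{equation}
The limit is approached by schedules that, inside the bottleneck, update each node periodically at a rate proportional to its posterior variance plus an arbitrarily small constant.
\end{theorem}

In Theorems~\ref{t2} and \ref{t3}, the limit $N\to\infty$ is taken first.

\section{Comparison of schedules}\label{s5}

Call a schedule \emph{blind} if it is independent of $(\theta,y,X)$. For a blind schedule, $a(w)$ in \eqref{qS} can be replaced by its mean. The proofs of Theorems~\ref{t2} and \ref{t3} then apply with deterministic $a$. The best blind schedule thus has the constant $1/\kappa$ in \eqref{rate}, where $\kappa>0$ solves $\rho(e^\kappa-1)=\kappa$. Its ratio in Theorem~\ref{t3} is $1/2$.

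The random schedule of \cite{CLO} updates each node with probability $\eta$ per round. Applied to AMP, it gives $w_{j+1}=(1-\eta)w_j+\eta\psi(w_j)$ at cost $\eta$ per round. The table lists the number of updates per node needed to reduce the excess error by a factor $e$ in the final phase.

\begin{center}
\begin{tabular}{lcc}
\hline
Schedule & Updates per node & Leading order as $\rho\to1$\\
\hline
Random, $\eta\to0$ & $1/(1-\rho)$ & $1/(1-\rho)$\\
Parallel & $1/\ln(1/\rho)$ & $1/(1-\rho)$\\
Best blind & $1/\kappa$ & $1/[2(1-\rho)]$\\
Best of all algorithms & $C^\star$ & $\lambda^2\chi^2/[2(1-\rho)]$\\
\hline
\end{tabular}
\end{center}

We have $C^\star<1/\kappa$ unless $a^\star$ is almost surely constant (Appendix~\ref{aC}). There is no universal bound on the gain. For instance, $C^\star\le\Pr(a^\star>0)/\kappa$.

As an example without side information, let $\theta$ be Bernoulli with mean $\pi$. With $\tau=\lambda^2u$ and $Z=e^{\sqrt\tau G-\tau/2}$ for a standard normal $G$,
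\[
\psi(u)=\pi^2\,\E\frac{Z^2}{1-\pi+\pi Z}.
\]
As $\pi\to0$, the ratio $\psi/\pi^2$ converges to $e^\tau$, together with its derivatives in $\tau$, uniformly on compact sets. Theorem~\ref{t3} therefore applies for small $\pi$, for example with $q=2e\pi^2$. The tangency is at $\tau\to1$, and $\lambda_c^2\pi^2\to1/e$. This is the threshold constant of \cite{DM}.

At the tangency $\lambda_c^2\E v_c^2=1$, while $\E v_c=\pi-u_c\sim\pi$. The ratio in Theorem~\ref{t3} thus tends to $1/(2e)$. The optimal algorithm crosses the bottleneck $2e\approx5.4$ times faster than parallel AMP, and $e$ times faster than AMP with the best blind schedule.

\section{Summary and discussion}\label{s6}

We have reduced the optimization over all adaptive algorithms that evaluate local fields to a linear program for one node. Message passing with a data-dependent schedule attains its value. The cost diverges on approaching $q^\star$, so no schedule improves the fixed point with $O(N)$ updates. The speed of approach, however, can improve by much more than the factor two of serial updates.

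The results have three limitations. First, the student is matched to the teacher, so $\rho\le1$, and we say nothing about the mismatched region beyond the AT line. Second, the lower bound uses Gaussian noise and does not cover the general rotation invariant ensembles of \cite{CLO}. Third, we charge for each evaluated field. An implementation that maintains all fields and pays for each changed magnetization, as residual scheduling does \cite{Elidan}, has a different cost. We expect it to lead to a version of \eqref{LP} with general stopping times, but have not proved this.

\appendix

\section{Schedules and the upper bound in Theorem~\ref{t1}}\label{aA}

Fix $q<q^\star$. For real $\delta$, let $T_\delta(q)$ be the value of \eqref{LP} with the constraint $q_S(u)\ge u-\delta$.

\begin{lemma}\label{l1}
$T(q)$ is finite, and $T_\delta(q)\to T(q)$ as $\delta\to0$ from either side.
\end{lemma}

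\begin{proof}
Let $g_0=\min_{u\le q}(\psi(u)-u)>0$. Since $\psi'\le\lambda^2$, the deterministic schedule $S_0$ with spacing $g_0/(2\lambda^2)$ on $[0,q]$ has $q_{S_0}(u)\ge u+g_0/2$. Suppose $q_S(u)\ge u-\delta$ with $\delta\ge0$. Using $S_0$ with probability $p$, and $S$ otherwise, gives overlap at least $u-\delta+pg_0/2$ at cost at most $\E|S|+p|S_0|$. Both limits follow.
\end{proof}

Given a grid $0=w_0<\dots<w_n$, the \emph{rounded schedule} $S'$ inspects at $w_j$ exactly when $S$ has a level in $(w_{j-1},w_j]$. This is again a schedule, because $\mathcal H_{w_j}$ determines the first level of $S$ after $w_j$. It satisfies $|S'|\le|S|$ and $L'(w_j)\ge L(w_j)$. Hence $q_{S'}(w_j)\ge q_S(w_j)$.

\subsection{Derivation of \eqref{dual}}

Impose the constraint of \eqref{LP} only on a grid of mesh $h$. Since $q_S$ is nondecreasing, the resulting value lies between $T_h(q)$ and $T(q)$. By rounding, we may restrict to schedules on the grid.

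The attainable vectors $(\E|S|,q_S(u_0),\dots,q_S(u_n))$ form a convex set, by randomization, and $S_0$ is strictly feasible. Lagrange duality gives the value
\[
\sup_{\mu\ge0}\Big\{\sum_j\mu_ju_j-\sup_S\E\Big[\sum_j\mu_jM(L(u_j))^2-|S|\Big]\Big\}.
\]
The process $(X(u),y)$ is Markov, so the inner supremum is $\E V_0(0,y)$. Let $h\to0$ and use Lemma~\ref{l1}.

\subsection{State evolution of the scheduled algorithm}

We use the following form of state evolution \cite[Theorem 2]{MW}. Let $\omega_i\in[0,1]$ be labels such that the pairs $(\theta_i,\omega_i)$ are i.i.d.\ and independent of $W$. Let $m_i^{(j)}=f_j(\gamma_i^{(1)},\dots,\gamma_i^{(j)},\omega_i)$ with Lipschitz $f_j$, and let $\gamma_i^{(j)}$ be given by \eqref{amp1}. Define scalar variables $\gamma^{(j)}$, and $m^{(j)}=f_j(\gamma^{(1)},\dots,\gamma^{(j)},\omega)$, by requiring that the $\gamma^{(j)}$ be jointly Gaussian given $(\theta,\omega)$, with
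\begin{equation}
\text{mean }\ \lambda^2\theta\,\E[\theta m^{(j-1)}],\qquad\text{covariance }\ \lambda^2\E[m^{(j-1)}m^{(l-1)}].\label{SE}
\end{equation}
Take $b_{jl}=\lambda^2\E[\partial f_{j-1}/\partial\gamma^{(l)}]$. Then, over any fixed number of rounds, empirical averages of Lipschitz functions of $(\theta_i,\omega_i,\gamma_i^{(1)},\gamma_i^{(2)},\dots)$ converge in probability to the corresponding expectations. Our removal of the diagonal of the spike changes $J$ by $O(1/N)$ in operator norm and does not affect this statement.

Let $t>T(q)$. By Lemma~\ref{l1}, there are $\delta>0$ and a schedule with $\E|S|<t$ and $q_S(u)\ge u+\delta$ on $[0,q]$. Define the grid recursively by
\[
w_0=0,\qquad w_{j+1}=q_{S'}(w_j).
\]
The right side involves only the rounding to $w_1,\dots,w_j$. As long as $w_j\le q$, we have $w_{j+1}\ge w_j+\delta$. So there is an $n$ with $w_n\le q<w_{n+1}$, and we run $n$ rounds.

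Consider first the ideal scalar process $\gamma^{(j)}=X(w_j)$, $m^{(j)}=M(L'(w_j))$. It obeys \eqref{amp2}. The $m^{(j)}$ are conditional expectations of $\theta$ along a filtration, so
\[
\E[\theta m^{(j)}]=w_{j+1},\qquad\E[m^{(j)}m^{(l)}]=w_{\min(j,l)+1}.
\]
Thus the ideal process solves \eqref{SE}, with a nondegenerate covariance. Its final error is $\E\theta^2-w_{n+1}<\E\theta^2-q$.

Between two inspections, $X$ is conditionally a Brownian bridge whose law does not involve $\theta$. The node can draw these bridges from its private randomness without changing the joint law of $\theta$, $y$, its decisions and the inspected values. Encode $y$ and the private randomness in one label $\omega\in[0,1]$, and put $Y^{(j)}=(p^{(j)},p^{(j)}\tanh\gamma^{(j)})$. Then
\[
p^{(j)}=P_j(\omega,Y^{(1)},\dots,Y^{(j-1)}),\qquad m^{(j)}=F_j(\omega,Y^{(1)},\dots,Y^{(j)})
\]
for Borel functions $P_j\in\{0,1\}$ and $F_j\in[-1,1]$.

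To smooth these rules, fix $\epsilon>0$. Choose a Lipschitz $\tilde P_j\in[0,1]$ that equals $P_j$ outside a set of probability $\epsilon$ under the ideal law. It exists because we can separate compact subsets of $\{P_j=0\}$ and $\{P_j=1\}$. Choose also a Lipschitz $\tilde F_j\in[-1,1]$ within $\epsilon$ of $F_j$ in $L^2$. Replace $P_j$ by $(2\tilde P_j-1)_+$ and $F_j$ by $\tilde F_j$. The resulting $f_j$ are Lipschitz, and $\gamma_i^{(j)}$ is needed only when $\tilde P_j>1/2$.

As $\epsilon\to0$, the solution of \eqref{SE} converges to the ideal one. This follows by induction on $j$. If the parameters of the first $j$ fields converge, then their law converges in total variation, by nondegeneracy. The bounded moments that determine the next field then converge as well.

The number of queries in round $j$ is at most the sum over the nodes of the Lipschitz function $\min(2\tilde P_j,1)$. For small $\epsilon$, with probability tending to one, the total is therefore below $tN$ and the error is below $\E\theta^2-q$. We stop the algorithm if it would exceed the budget. This proves $t_{\rm opt}(q)\le T(q)$.

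\section{The lower bound in Theorem~\ref{t1}}\label{aB}

Suppose that algorithms with $K=\lfloor tN\rfloor$ queries reach overlap $q<q^\star$. We show that $T(q)\le t$.

Fix $\epsilon\in(0,1)$. Divide the queries into $R=\lceil t/\epsilon^2\rceil$ consecutive \emph{stages} of at most $\lceil\epsilon^2N\rceil$ queries each. Let $k_r$ be the number of queries in the first $r$ stages.

\subsection{The Gaussian observations}

On symmetric matrices with zero diagonal, use the inner product $(A,A')=\sum_{i<j}A_{ij}A'_{ij}$. In a query $(i,x)$ we may assume $x_i=0$. Its answer is then $(e_ix^\top+xe_i^\top,J)$.

Gram--Schmidt orthonormalization of these matrices gives $A_1,\dots,A_K$, with $A_k=0$ for a redundant query. Each $A_k$ is known before the $k$th answer. The answers are equivalent to
\begin{equation}
\alpha_k=\sqrt N\,(A_k,J)=\frac{\lambda}{2\sqrt N}\,\boldsymbol\theta^\top A_k\boldsymbol\theta+z_k.\label{ans}
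\end{equation}
If $A_k\neq0$, then $z_k$ is standard normal given $\boldsymbol\theta$, $\boldsymbol y$, the seed and the earlier answers.

For the analysis only, add observations $y_i'=\lambda^2\epsilon_N\theta_i+\lambda\sqrt{\epsilon_N}\,n_i$ with independent standard normal $n_i$. Let $\mathcal F_r$ be generated by the seed, $\boldsymbol y$, $\boldsymbol y'$ and the first $k_r$ answers. Put
\[
\bar m_r=\E[\boldsymbol\theta|\mathcal F_r],\qquad C_r=\operatorname{Cov}(\boldsymbol\theta|\mathcal F_r),\qquad Q_r=\|\bar m_r\|^2/N\in[0,1].
\]

The queries do not depend on $\boldsymbol y'$. With $s=\lambda^2\epsilon_N$, the Gaussian channel identity $\frac d{ds}\E\tr C_r=-\E\tr C_r^2$ therefore holds \cite{PP}. Integrate it over $s\in[0,N^{-1/2}]$ and use $\tr C_r\le N$. This gives a choice $\epsilon_N\to0$ with
\begin{equation}
\sum_{r=0}^R\E\tr C_r^2\le(R+1)N^{3/2}.\label{pinning}
\end{equation}

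We may clip the output to $[-1,1]^N$, so that the loss is bounded. The conditional expectation of the loss given $\mathcal F_R$ is at least $\E[\|\boldsymbol\theta\|^2/N\,|\,\mathcal F_R]-Q_R$, and the first term tends to $\E\theta^2$ in $L^1$. Reaching overlap $q$ thus implies
\begin{equation}
\Pr(Q_R\ge q-\epsilon)\to1.\label{succ}
\end{equation}

\subsection{The information about one node}

Since $A_k$ has zero diagonal, the signal in \eqref{ans} is affine in $\theta_i$, with slope $\lambda(A_k\boldsymbol\theta)_i/\sqrt N$. The level accumulated by node $i$ after $k$ queries is
\begin{equation}
I_i(k)=\epsilon_N+\frac1N\sum_{l\le k}(A_l\boldsymbol\theta)_i^2.
\end{equation}
Queries at other nodes also contribute to this sum. The next lemma shows that, for most nodes, they do not raise it above the overlap at the node's own last query.

Let $b(i,r)$ be the last stage among $1,\dots,r$ in which $i$ is queried. If there is none, interpret $\bar m_{b(i,r)}$ and $Q_{b(i,r)}$ as zero.

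\begin{lemma}\label{l2}
For each $r\le R$, we have $N^{-1}\sum_i\E\big(I_i(k_r)-Q_{b(i,r)}\big)_+\to0$.
\end{lemma}

\begin{proof}
For any vector $x$, let $x'$ be $x$ with its $i$th entry set to zero. Then $(A_lx)_i=(A_l,e_ix'^\top+x'e_i^\top)$, and Bessel's inequality gives $\sum_l(A_lx)_i^2\le\|x\|^2$. In particular $I_i\le1+\epsilon_N$.

Put $\xi^i=\boldsymbol\theta-\bar m_{b(i,r)}$. The triangle inequality gives
\[
\sqrt{I_i(k_r)}\le\sqrt{\epsilon_N}+\sqrt{Q_{b(i,r)}}+\Big(\frac1N\sum_{l\le k_r}(A_l\xi^i)_i^2\Big)^{1/2}.
\]
It therefore suffices to prove
\begin{equation}
\E\sum_i\sum_{l\le k_r}(A_l\xi^i)_i^2=o(N^2).\label{goal}
\end{equation}

Partition the nodes into $D$ sets $\Lambda_1,\dots,\Lambda_D$ of size at most $\lceil N/D\rceil$. Let $x_{\Lambda}$ denote $x$ with the entries outside $\Lambda$ set to zero. Let $\Pi_i^b$ be the projection onto the span of all $x_{\Lambda_d}$, where $d\le D$ and $(i,x)$ is a query in the first $b$ stages.

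We now work in the space of all $N\times N$ matrices, with the Frobenius inner product. As $(i,x)$ ranges over the first $k_r$ queries, define
\[
U_d=\operatorname{span}\{e_ix_{\Lambda_d}^\top\},\qquad U_d'=\operatorname{span}\{xe_i^\top:\ i\in\Lambda_d\}.
\]
Let $Z_d$ be the orthogonal complement of $U_d$ in $U_d+U_d'$. All three spaces are supported on the columns in $\Lambda_d$, and $\sum_d\dim Z_d\le K$.

The nonzero matrices $A_l/\sqrt2$ with $l\le k_r$ are orthonormal and lie in the orthogonal sum $\bigoplus_d(U_d\oplus Z_d)$. Also, $(A_l\xi^i)_i$ is the Frobenius product of $A_l$ with $e_i(\xi^i)^\top$. Bessel's inequality gives
\[
\frac12\sum_{l\le k_r}(A_l\xi^i)_i^2\le\|\Pi_i^r\xi^i\|^2+\sum_d\big\|P_{Z_d}\big(e_i(\xi^i_{\Lambda_d})^\top\big)\big\|_F^2 .
\]
For fixed $d$, the matrices $e_i(\xi^i_{\Lambda_d})^\top$ are orthogonal for different $i$, and have squared norm at most $4\lceil N/D\rceil$. The last term, summed over $i$, is thus at most $4K\lceil N/D\rceil$.

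For the first term, $\Pi_i^r=\Pi_i^{b(i,r)}$, and $\Pi_i^r=0$ if $i$ has not been queried. The matrix $G_b=N^{-1}\sum_i\Pi_i^b$ is $\mathcal F_b$-measurable and positive semidefinite, with $\|G_b\|_F\le\tr G_b\le Dt$. By \eqref{pinning},
\[
\E\sum_i\|\Pi_i^r\xi^i\|^2\le\sum_{b=1}^r\E\sum_i\|\Pi_i^b(\boldsymbol\theta-\bar m_b)\|^2=N\sum_{b=1}^r\E\tr(G_bC_b)=O(N^{7/4}).
\]
Letting $N\to\infty$ and then $D\to\infty$ proves \eqref{goal}.
\end{proof}

Put $\bar Q_r=\max_{0\le b\le r}Q_b$. Call node $i$ \emph{good} if
\begin{itemize}
\item[(a)] $I_i(k_r)\le Q_{b(i,r)}+\epsilon$ for all $r\le R$, and
\item[(b)] $\bar Q_b\le\bar Q_{b-1}+\epsilon$ for every stage $b$ in which $i$ is queried.
\end{itemize}
At most $1/\epsilon$ stages have an increment of $\bar Q$ larger than $\epsilon$, and each contains at most $\lceil\epsilon^2N\rceil$ queries. Together with Lemma~\ref{l2}, this shows that a uniformly chosen node is good with probability at least $1-\epsilon-o(1)$.

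\subsection{Simulation by a single node}

We now build a schedule for the scalar problem $(\theta,y,X)$. Privately, the node draws a uniform index $i$, the triples $(\theta_j,y_j,y_j')$ for $j\ne i$, the seed, spare normal variables and a Brownian motion $B'$. It defines
\[
\tilde X(u)=\begin{cases}\lambda B'(u),&u\le\epsilon,\\ \lambda B'(\epsilon)+X(u-\epsilon),&u>\epsilon.\end{cases}
\]
It then runs the algorithm with $y_i=y$ and $y'_i=\tilde X(\epsilon_N)$, where $N$ is so large that $\epsilon_N\le\epsilon$.

To answer the $k$th query, it writes \eqref{ans} as $\alpha_k=c_k+\beta_k\theta_i+z_k$. It knows $c_k$ and $\beta_k=\lambda(A_k\boldsymbol\theta)_i/\sqrt N$, since these involve only $A_k$ and the $\theta_j$ with $j\ne i$. If $\beta_k\neq0$, it answers
\begin{equation}
\alpha_k=c_k+\frac{\tilde X(I_i(k))-\tilde X(I_i(k-1))}{\beta_k}.\label{sim}
\end{equation}
If $\beta_k=0$, it uses a spare normal variable for $z_k$, or answers zero when $A_k=0$.

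Call the simulation \emph{exact} if the drift $\lambda^2\theta$ is added to $\tilde X$ on $[0,\epsilon]$ as well. In that case $\tilde X$ has the law of $X$ given $(\theta,y)$. The levels in \eqref{sim} are determined by the past, and they differ by $\beta_k^2/\lambda^2$. By the strong Markov property, the exact simulation has the law of a true run with $\theta_i=\theta$.

By Pinsker's inequality, the actual and the exact versions differ by at most $\lambda\sqrt\epsilon/2$ in total variation. We compute in the exact version and add this error afterwards.

Initially the node has access to $\tilde X$ on $[0,\epsilon]$. Suppose that during stage $r$ formula \eqref{sim} requires more of the path than is available. The node then inspects $X$ at level $\bar Q_{r-1}+\epsilon$, which gives access to $\tilde X$ up to $\bar Q_{r-1}+2\epsilon$. It stops instead if this would not suffice, or if it has already made $H=\lceil\epsilon^{-1/4}\rceil$ inspections. Each level is computed from data that are already available, so this rule is a schedule $S$.

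\emph{Cost.} Let $i$ be good, and let $n_i$ be its number of queries. By (a), no inspection is needed before the first stage in which $i$ is queried.

Let $b$ be a stage in which $i$ is queried, and $b'$ the next such stage, with $b'=R+1$ if there is none. By (b) and (a), an inspection during a stage $r\in[b,b')$ gives access up to
\[
\bar Q_{r-1}+2\epsilon\ \ge\ \bar Q_b+\epsilon\ \ge\ I_i(k_{b'-1}).
\]
So one inspection suffices for all these stages. A good node therefore makes at most $n_i$ inspections, and stops early only if $n_i>H$.

We have $\E n_i\le t$, and every node makes at most $H$ inspections. For large $N$, it follows that
\begin{equation}
\E|S|\le t+H\big(\epsilon+\lambda\sqrt\epsilon/2+o(1)\big)=t+O(\epsilon^{1/4}).\label{cost}
\end{equation}
The probability of stopping early is at most $\epsilon+t/H+o(1)=O(\epsilon^{1/4})$ in the exact version.

\emph{Overlap.} Fix $u\le q$. Let $r\ge0$ be the first index with $Q_r\ge u-\epsilon$, and $r=R$ if there is none. All inspections in stages $1,\dots,r$ have levels below $u$. The estimator that equals $(\bar m_r)_i$ if the simulation gets that far, and zero otherwise, is thus $\mathcal H_{L(u)}$-measurable. Its mean square error is at least that of $M(L(u))$.

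Since $r$ is a stopping time for $(\mathcal F_r)$, in a true run we have $\E\|\boldsymbol\theta-\bar m_r\|^2/N=\E\theta^2-\E Q_r$. Squared errors are bounded by $4$, so
\[
\E\theta^2-q_S(u)\le\E\theta^2-\E Q_r+O(\epsilon^{1/4}).
\]
By \eqref{succ}, $\E Q_r\ge u-\epsilon-o(1)$. Hence $q_S(u)\ge u-O(\epsilon^{1/4})$, uniformly in $u\le q$.

Together with \eqref{cost}, this gives $T_{c\epsilon^{1/4}}(q)\le t+c\epsilon^{1/4}$ for a constant $c$ depending only on $t$ and $\lambda$. Let $\epsilon\to0$ and apply Lemma~\ref{l1}. This completes the proof of Theorem~\ref{t1}.

\section{Proof of Theorem~\ref{t2}}\label{aC}

Define the continuous nondecreasing function
\[
\Gamma(x)=\inf_{\ell>0}\frac{1+x(e^\ell-1)}{\ell},\qquad x\ge0 .
\]
For $x=\nu a>0$, differentiation shows that the unique minimizer is $\ell_\nu(a)$.

The integrand in \eqref{nu} is at most $\Gamma(\nu a^\star)/\nu$, and $\Pr(a^\star>0)>0$. Its expectation is therefore continuous in $\nu$, and decreases strictly from $\infty$ to $\rho$. For $\rho<1$ this gives the unique solution $\nu$.

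Call a function $\ell(a)$ \emph{feasible} if $\E[a^\star(e^\ell-1)/\ell]\le1$. For every feasible $\ell$ and every $\nu'>0$, the definition of $\Gamma$ gives $\E[1/\ell]\ge\E\Gamma(\nu'a^\star)-\nu'$. Equality holds for $\ell=\ell_\nu$ and $\nu'=\nu$. Thus
\begin{equation}
C^\star=\min_{\ell\text{ feasible}}\E\frac1\ell=\max_{\nu'>0}\left\{\E\Gamma(\nu'a^\star)-\nu'\right\}.\label{minmax}
\end{equation}
The constant function $\ell=\kappa$ is feasible. It is optimal only if $\ell_\nu(a^\star)=\kappa$ almost surely, that is, only if $a^\star$ is constant.

Since $\psi(q^\star)=q^\star$, the constraint in \eqref{LP} can be written as
\begin{equation}
\E\int_{L(u)}^{q^\star}a(w)\,dw\le q^\star-u.\label{con}
\end{equation}
For small $d>0$, let $a_-$ and $a_+$ be the infimum and supremum of $a$ on $[q^\star-d,q^\star]$. Both tend to $a^\star$ as $d\to0$.

\emph{Lower bound.} Take any schedule that is feasible for $T(q^\star-\epsilon)$, with $\epsilon<d$. Let $d_1>\dots>d_n$ be the distances from $q^\star$ of its levels in $(q^\star-d,q^\star-\epsilon)$. Put $d_0=d$, $d_{n+1}=\epsilon$ and $\ell_j=\ln(d_j/d_{j+1})$.

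When $q^\star-u\in(d_{j+1},d_j)$, the integral in \eqref{con} is at least $a_-d_j$. Divide \eqref{con} by $(q^\star-u)^2$ and integrate over $u$. This gives
\[
\E\Big[a_-\sum_{j=0}^n(e^{\ell_j}-1)\Big]\le\ln(d/\epsilon).
\]
On every path,
\[
n+1+\nu'a_-\sum_{j=0}^n(e^{\ell_j}-1)\ge\Gamma(\nu'a_-)\sum_{j=0}^n\ell_j=\Gamma(\nu'a_-)\ln(d/\epsilon).
\]
Hence $T(q^\star-\epsilon)+1\ge(\E\Gamma(\nu'a_-)-\nu')\ln(d/\epsilon)$. Letting $\epsilon\to0$ and then $d\to0$ shows that the lower limit in \eqref{rate} is at least $\E\Gamma(\nu'a^\star)-\nu'$, for every $\nu'$.

The inequality $e^\ell-1\ge\ell+\ell^2/2$ gives $\Gamma(x)\ge x+\sqrt{2x}$. Therefore
\[
\E\Gamma(\nu'a^\star)-\nu'\ge\lambda\chi\sqrt{2\nu'}-\nu'(1-\rho).
\]
Maximizing over $\nu'$ proves the left side of \eqref{sand}, and also the statement for $\rho=1$.

\emph{Upper bound.} Take $\nu'>\nu$ and a large $\bar\ell$, and let $\ell(a)=\min(\ell_{\nu'}(a),\bar\ell)$. This function is continuous, bounded away from $0$ and $\infty$ on $[0,\lambda^2]$, and strictly feasible.

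Use the deterministic schedule of Lemma~\ref{l1} up to $q^\star-d$, and inspect at that level. Then set $\ell=\ell(a(q^\star-d))$ and draw $U$ uniformly in $[0,1]$. Inspect at those levels $q^\star-de^{-\ell(k+U)}$, $k=0,1,\dots$, that do not exceed $q^\star-\epsilon$.

For fixed $u\in[q^\star-d,q^\star-\epsilon]$, we have $q^\star-L(u)\le(q^\star-u)e^{\ell U'}$, where $U'$ is uniform and independent of $(y,X)$. The left side of \eqref{con} is thus at most $(q^\star-u)\,\E[a_+(e^\ell-1)/\ell]$. By bounded convergence, \eqref{con} holds when $d$ is small.

The cost is at most $\E[1/\ell]\ln(d/\epsilon)$ plus a term independent of $\epsilon$. Letting $\epsilon\to0$, $d\to0$, $\bar\ell\to\infty$ and $\nu'\downarrow\nu$ proves \eqref{rate}.

Finally, take $1/\ell=\sqrt a/c+1/2$ with $c=2(1-\rho)/(\lambda\chi)$. Comparing power series gives $(e^\ell-1)/\ell\le1/(1-\ell/2)$ for $\ell<2$. Hence
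\[
\E[a^\star(e^\ell-1)/\ell]\le\rho+c\lambda\chi/2=1.
\]
This $\ell$ is feasible, and \eqref{minmax} yields the right side of \eqref{sand}.

\section{Proof of Theorem~\ref{t3}}\label{aD}

Put $g(u)=\psi(u)-u$ and $a_c=\lambda_c^2v_c^2$. Tangency means $\E a_c=1$, so the claimed limit equals $(\E\sqrt{a_c})^2/2$. By \eqref{qS}, the constraint in \eqref{LP} reads
\begin{equation}
\E\int_{L(u)}^ua(w)\,dw\le g(u).\label{con2}
\end{equation}

Fix a small window $\mathcal W=[u_c-d,u_c+d]$. For $\lambda$ near $\lambda_c$ we have $|g'|\le\delta$ on $\mathcal W$, where $\delta=\delta(d)\to0$ as $d\to0$. On the rest of $[0,q]$, $g$ is bounded away from zero. Below, $O(1)$ terms may depend on $d$ but not on $\lambda$.

Let $a_-$ and $a_+$ be the extreme values of $a$ on $\mathcal W$. We can realize $v$ for all $\lambda$ as one continuous process evaluated at $\lambda^2u$. Then $a_\pm\to a_c$ as $\lambda\downarrow\lambda_c$ and $d\to0$.

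On $\mathcal W$ use the coordinate $s(u)=\int_{u_c-d}^udw/g(w)$, and let $\Sigma=s(u_c+d)$. Monotone convergence gives $\Sigma\to\infty$ as $\lambda\downarrow\lambda_c$. Moreover, $|d\ln g/ds|=|g'|\le\delta$.

A parallel iteration inside $\mathcal W$ increases $s$ by $1+O(\delta)$. There are $O(1)$ other iterations. The first iterate to enter $\mathcal W$ stays a fixed distance to the left of $u_c$, because $\psi$ is strictly increasing. Thus
\begin{equation}
n(\lambda)=(1+O(\delta))\,\Sigma+O(1).\label{npar}
\end{equation}

\emph{Lower bound.} Cut $\mathcal W$ into intervals of length $\delta^{-1/2}$ in the coordinate $s$, discarding the remainder. Consider one of them. Let $h$ be its length in $u$, and $\bar g$ the maximum of $g$ on it. Then $h/\bar g\ge\delta^{-1/2}e^{-\sqrt\delta}$.

If a schedule has $k$ levels inside this interval, the integral of $\int_{L(u)}^ua$ over the interval is at least $a_-h^2/(2(k+1))$. So \eqref{con2} implies $\E[a_-/(k+1)]\le2\bar g/h$. By the Cauchy--Schwarz inequality,
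\[
\E[k+1]\ge\frac{(\E\sqrt{a_-})^2}{\E[a_-/(k+1)]}\ge\frac{(\E\sqrt{a_-})^2\,e^{-\sqrt\delta}}{2\sqrt\delta}.
\]
Summing over the intervals gives
\[
T(q)\ge\Big(\tfrac12(\E\sqrt{a_-})^2e^{-\sqrt\delta}-\sqrt\delta\Big)\Sigma-O(1).
\]
Divide by \eqref{npar}, and let $\lambda\downarrow\lambda_c$ and then $d\to0$.

\emph{Upper bound.} Outside $\mathcal W$, use a fine deterministic grid that includes both ends of $\mathcal W$. This costs $O(1)$. Fix $\zeta>0$ and put
\[
c=\frac2{\E\sqrt{a_c}},\qquad a_0=a(u_c-d),\qquad\ell=\frac c{\sqrt{a_0}+\zeta}.
\]
Inside $\mathcal W$, inspect at $s=\ell(k+U)$ for $k=0,1,\dots$, with $U$ uniform in $[0,1]$.

For fixed $u\in\mathcal W$, we have $u-L(u)\le e^{\delta c/\zeta}g(u)\,\ell U'$, where $U'$ is uniform and independent of $(y,X)$. The left side of \eqref{con2} is thus at most
\[
g(u)\;e^{\delta c/\zeta}\;\frac c2\;\E\frac{a_+}{\sqrt{a_0}+\zeta}.
\]
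As $\lambda\downarrow\lambda_c$ and $d\to0$, the factor multiplying $g(u)$ tends to $\frac c2\E[a_c/(\sqrt{a_c}+\zeta)]<1$. The schedule is therefore feasible for small $d$ and $\lambda$ near $\lambda_c$.

Its cost is at most $\Sigma\,(\E\sqrt{a_0}+\zeta)/c+O(1)$. Divide by \eqref{npar}, and let $\lambda\downarrow\lambda_c$, $d\to0$ and $\zeta\to0$. The limit is $(\E\sqrt{a_c})^2/2$, as claimed.

\end{document}
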